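# Same Answer, More Memory: A Square-Root Law for Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning algorithm without access to the retain set must work from a summary stored at training time. We study how large this summary must be for realizability testing, version-space learning and the computation of retain sensitivity.

We show that, up to logarithmic factors, the largest possible ratio between the memory of exact and approximate unlearning of $m$ points is $\sqrt m$. Every approximate scheme for the version space can be made exact at this cost, and a Fourier-analytic lower bound shows that the cost is necessary. For parities on $d$ bits, with $n$ retained points and error probability $\delta$, the optimal memory is
$$\widetilde\Theta\big(\min\{n,\ \sqrt m,\ 2^{d/2},\ \log(1/\delta)\}\big).$$

As a consequence, no function of the eluder dimension bounds the memory of exact unlearning, even up to polylogarithmic factors. A class of eluder dimension two needs $\Omega(s^{1/4})$ bits on $s$ training points. This answers an open problem of Cherapanamjeri et al. for exact schemes. Finally, we prove a converse to the statistical-query approach of Cao and Yang: exact unlearning in small memory forces small statistical query dimension.

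## 1 Introduction

A deletion request may arrive long after the training set has been discarded. The unlearning algorithm then sees only the deletion set $U$ and whatever was stored about the training set $S$. From these it must produce the answer that retraining on $R=S\setminus U$ would give. Cao and Yang [4] observed that this is easy when the learner depends on a few sums over the data, since the contribution of $U$ can be subtracted.

Beyond that case, the storage requirement is poorly understood. Heinzler, Malihi and Sanyal [11] show that certified unlearning can calibrate its noise to the *retain sensitivity* at $R$. Their certificate relies on unlearning and retraining computing the same noise scale. They assume full access to $R$ for this purpose and ask how little side information would suffice.

Cherapanamjeri et al. [5] study storage for the basic task of deciding whether $R$ is realizable by a hypothesis class. They prove a lower bound in terms of the eluder dimension and leave open whether small eluder dimension is also sufficient. Their bound applies to exact and approximate schemes alike, so it does not say whether the two differ. This leads to our question:

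> *How much side information does it take to reproduce the retrained answer, and how much of it is spent on never being wrong?*

**Contributions.**

- In Section 2 we prove two general theorems. The first turns any approximate scheme for the version space into an exact one, with a memory overhead of $\widetilde O(\sqrt m)$. The second shows that a class which is hard for statistical queries, with parameter $D$, needs $\Omega(\min\{\sqrt D,\ n,\ \log(1/\delta)\})$ bits. It assumes nothing about the form of the summary.
- In Section 3 we show that the two theorems match for affine functions over finite fields. This gives an exponential separation between exact and approximate unlearning, and determines the side information needed for retain sensitivity in these classes. For fixed eluder dimension $\mathfrak e\ge2$, we place the worst-case memory of exact unlearning between $\Omega(s^{(1-1/\mathfrak e)/2})$ and $\widetilde O(s^{1-1/\mathfrak e})$.
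- In Section 4 we allow any deterministic learner, proper or not. A class closed under negation has a high-confidence weak learner that can be exactly unlearned in polynomial memory if and only if its statistical query dimension is polynomial.

### 1.1 Related work

Ghazi et al. [8] prove linear memory lower bounds for thresholds. For binary classes of eluder dimension $\mathfrak e$, Cherapanamjeri et al. [5] prove $\Omega(\min\{s,\mathfrak e\})$, and for parities they prove $\Omega(d^2)$. For exact schemes we raise the parity bound to $\Omega(2^{d/2})$ and match it up to logarithmic factors. Radić, Singhal and Sanyal [17] bound memorization for particular learners through the information revealed by their retraining targets. Regehr, Kamath and Lowy [18] find that $\delta>0$ brings essentially no statistical advantage for smooth strongly convex losses. In our setting it brings an exponential advantage in memory.

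Several of our tools are classical.

- The lower bound follows the positivity method of Delsarte [6] and Lovász [14]. Its hardness condition is of the kind used for statistical query lower bounds [3, 7, 13]. The new ingredient is a signed measure that connects this condition to deletions.
- The general upper bound uses repeated halving, as in discrepancy rounding [15], and Newman's argument for shortening random seeds [16].
- Fingerprints and power sums are standard in sketching; see [1] for linear sketches under deletions.
- Theorem 4.2 is analogous to the equivalence between local privacy and statistical queries [12].

## 2 Side Information

### 2.1 Preliminaries and Background

Let $\mathcal X$ and $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A dataset is a multiset, identified with its vector of multiplicities $S\in\mathbb N^{\mathcal Z}$. Inequalities and the minimum $S\wedge S'$ are taken coordinatewise.

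Write $F_h=\{(x,h(x)):x\in\mathcal X\}$. Let $S_{\bar h}$ be the part of $S$ outside $F_h$, that is, the examples on which $h$ errs. The *version space* and the *realizability test* are
$$V(R)=\{h\in\mathcal H:R_{\bar h}=0\},\qquad \mathrm{Test}(R)=\mathbf 1[V(R)\neq\emptyset].$$
We prove upper bounds for $V$ and lower bounds for $\mathrm{Test}$, so each bound holds for both tasks.

Fix budgets $n,m\ge1$ and put $s=n+m$. A request $U\le S$ is *admissible* if $|U|\le m$ and $|S-U|\le n$. The notation $\widetilde O,\widetilde\Theta$ hides factors polynomial in $\log s$, $\log|\mathcal Z|$ and $\log|\mathcal H|$.

**Definition 2.1 (Schemes).** An $\ell$-bit scheme for a function $f$ of datasets is a pair of randomized maps. The learner maps $S$ to a state $\sigma\in\{0,1\}^\ell$, comprising the model and all side information. The unlearner maps $(U,\sigma)$ to an output.

- The scheme has *error* $\delta$ if, for every $S$ and admissible $U$, it outputs $f(S-U)$ with probability at least $1-\delta$. It is *exact* if $\delta=0$.
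- The scheme is *robust* if for every $S$, with probability at least $1/2$, the state is one on which every admissible request is answered correctly with probability greater than $1/2$.

We write $\mathrm{Mem}_\delta(f;n,m)$ for the least $\ell$ achievable with error $\delta$.

Robustness models requests chosen after seeing the state, a strong form of the adaptivity studied in [9].

The $(\varepsilon,\delta)$-certificate of [19], which is also used in [11], compares unlearning with a reference run on $R$ that receives an empty request. If the reference run returns $f(R)$ except with probability $\eta$, the scheme has error at most $e^\varepsilon\eta+\delta$. In [5] the reference is always correct, so an $(\varepsilon,0)$-certified scheme is exact for every finite $\varepsilon$. Conversely, a scheme with error $\delta$ becomes $(0,\delta)$-certified once it also stores $f(S)$ for the empty request.

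### 2.2 Exact Unlearning from Approximate Unlearning

A union bound over all requests makes a scheme exact once its error is below about $s^{-m}$. This costs a factor $\widetilde O(m)$ in memory. Our first theorem replaces $m$ by its square root.

**Theorem 2.2 (Sufficiency).** *Let $B=\lceil\log_2 4s\rceil$, $\Lambda=2\ln(16B|\mathcal H|)$, and*
$$k=\Big\lceil4\sqrt{\Lambda\min\{m,|\mathcal X|\}}+2\Lambda\Big\rceil,\qquad \delta_0=\frac1{4|\mathcal H|(s+1)^k}.$$
*For every class $\mathcal H$,*
$$\mathrm{Mem}_0(V;n,m)\le B\cdot\mathrm{Mem}_{\delta_0}(V;s,m)+O\big(\log s\cdot\log(s|\mathcal Z|)\big).$$
*In particular,*
$$\mathrm{Mem}_0(V;n,m)\le\widetilde O\Big(\sqrt{\min\{m,|\mathcal X|\}}\Big)\cdot\big(1+\mathrm{Mem}_{1/3}(V;s,m)\big).$$

*Proof sketch.* The learner halves its dataset repeatedly and checks that each halving splits the mistakes of every hypothesis almost evenly. Suppose the unlearner has verified that all mistakes of $h$ in one subsample were deleted. It then knows their number, and so it knows the number of mistakes in the next larger subsample to within $k$. Only requests that leave at most $k$ mistakes remain in doubt, and there are few enough of these for a union bound. The full proof is in Appendix A. ∎

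### 2.3 A Lower Bound from Statistical Queries

The lower bound applies when no single bounded statistic can tell a typical realizable distribution from a fixed reference distribution.

**Definition 2.3 (Query hardness).** Let $X_0\subseteq\mathcal X$ and $W=X_0\times\mathcal Y$. The class $\mathcal H$ is *$D$-hard on $X_0$* if there exist a distribution $Q$ on $W$, a random $h\in\mathcal H$, and distributions $P_h$ on $W\cap F_h$ such that $Q(F_h)\le1/2$ always holds and
$$\mathbb E_h\big[(\mathbb E_{P_h}b-\mathbb E_Qb)^2\big]\le\frac1D\qquad\text{for every } b:W\to[-1,1].$$

**Theorem 2.4 (Necessity).** *If $\mathcal H$ is $D$-hard on $X_0$ and $m\ge4|X_0||\mathcal Y|$, then*
$$\mathrm{Mem}_\delta(\mathrm{Test};n,m)\ \ge\ \frac13\min\Big\{\sqrt D,\ \frac n6,\ \frac14\ln\frac1\delta\Big\}-4 .$$
*Exact schemes and robust schemes obey the same bound without the term involving $\delta$.*

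*Proof sketch.* Suppose $S'$ contains all the mistakes of $h$ in $S$ and at least one more. One request then has different correct answers on the two datasets, so they can rarely share a state. This holds however they differ inside $F_h$.

We pass from $S$ to $S'$ by adding about $\lambda$ examples from $Q$. The Fourier transform of this step has an oscillating phase. We cancel most of the phase with a unitary operator that acts only inside $F_h$. Query hardness leaves a phase of mean square at most $\lambda^2/D$, so for $\lambda\le\sqrt D$ the averaged transform has positive real part everywhere. This positivity forces many such pairs to share a state unless there are $2^{\Omega(\lambda)}$ states. The full proof is in Appendix B. ∎

## 3 Unlearning Version Spaces

### 3.1 Parities and Affine Functions

Let $\mathcal H_{q,d}$ be the class of affine functions $\mathbb F_q^d\to\mathbb F_q$, with $d\ge1$. For $q=2$ these are the parities and their negations. We first record two upper bounds.

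**Fact 3.1.** *For any $w\le s$, there is a summary of $O((w+1)\log(s|\mathcal Z|))$ bits from which the unlearner learns $|R|$, and recovers $R$ whenever $|R|\le w$.*

*Proof.* Number the examples in $\mathcal Z$. Store $|S|$ and the first $w$ power sums of the numbers in $S$, modulo the least prime above $\max\{s,|\mathcal Z|\}$. Subtraction gives the same quantities for $R$. If $|R|\le w$, Newton's identities give the polynomial whose multiset of roots is $R$. ∎

**Lemma 3.2.** *For $\mathcal H_{q,d}$ and $\delta\in(0,1)$, we have $\mathrm{Mem}_\delta(V;n,m)=O\big(d(d\log q+\log(s/\delta))\big)$.*

*Proof.* Give each pair $(z,j)\in\mathcal Z\times[s]$ a distinct exponent $\iota(z,j)\in\{0,\dots,s|\mathcal Z|-1\}$. Draw $\alpha$ uniformly from the smallest extension of $\mathbb F_q$ with at least $|\mathcal H|s|\mathcal Z|/\delta$ elements. Store $\alpha$ and
$$T(S)=\sum_{z=(x,y)}\ \sum_{j=1}^{S(z)}\alpha^{\iota(z,j)}\,(x,1,y).$$
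The unlearner keeps $h(x)=\langle a,x\rangle+b$ if $\langle(a,b,-1),\,T(S)-T(U)\rangle=0$. This expression is a polynomial in $\alpha$ of degree below $s|\mathcal Z|$, and it is the zero polynomial exactly when $h\in V(S-U)$. A union bound over $h$ finishes the proof. ∎

We can now determine the memory in all four parameters.

**Theorem 3.3.** *Let $\delta\in[0,1/3]$. For $\mathcal H_{2,d}$, put $K=\min\{n,\sqrt m,2^{d/2},\ln(1/\delta)\}$. Then*
$$\Omega(K)-O(1)\ \le\ \mathrm{Mem}_\delta(\mathrm{Test};n,m)\ \le\ \mathrm{Mem}_\delta(V;n,m)\ \le\ O(Kd^2\log^3s).$$
*For $\mathcal H_{q,d}$ with $m\ge4q^{d+1}$, the same holds with $K=\min\{n,q^{d/2},\ln(1/\delta)\}$ and an extra factor $\log q$ in the upper bound.*

*Proof.* For the upper bound, take the best of three schemes: Fact 3.1 with $w=n$, Lemma 3.2, and Theorem 2.2 applied to Lemma 3.2.

For the lower bound, let $X_0$ be any $t$ inputs. Take $Q$ uniform on $X_0\times\mathbb F_q$, $h$ uniform in the class, and $P_h$ uniform on the graph of $h$ over $X_0$. The values $h(x)$ are uniform and pairwise independent. Hence
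$$\mathbb E_{P_h}b=\frac1t\sum_{x\in X_0}b(x,h(x))$$
has mean $\mathbb E_Qb$ and variance at most $1/t$. Since $Q(F_h)=1/q$, the class is $t$-hard on $X_0$. Apply Theorem 2.4 with $t=\min\{q^d,\lfloor m/4q\rfloor\}$. If $t=0$, the claim is trivial. ∎

**Example 3.4.** For parities with $n=m=2^{d+3}$, error $s^{-10}$ is achievable with $O(\log^2s)$ bits. Exact unlearning needs $\Omega(\sqrt s)$ bits. So does any robust scheme, although it may fail with probability $1/2$. Thus the overhead in Theorem 2.2 is optimal up to logarithmic factors.

### 3.2 Retain Sensitivity

The single-point retain sensitivity of [11] is
$$\mathrm{RS}_f(R)=\max_{z\in\mathcal Z}\|f(R\cup\{z\})-f(R)\|.$$

**Corollary 3.5.** *For any $f$ that depends only on the version space, $\mathrm{RS}_f(R)$ can be computed within the upper bounds of Theorems 2.2 and 3.3. For $f=\mathrm{Test}$, approximating $\mathrm{RS}_f(R)$ within any finite multiplicative factor is subject to the lower bounds of Theorems 2.4 and 3.3.*

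*Proof.* The first claim follows from $V(R\cup\{z\})=V(R)\cap V(\{z\})$. For the second, a nonempty realizable dataset becomes unrealizable when one of its inputs is added with a different label, and an unrealizable dataset stays unrealizable. So $\mathrm{RS}_{\mathrm{Test}}(R)=\mathrm{Test}(R)$ for nonempty $R$. The proof of Theorem 2.4 uses only nonempty retain sets. ∎

For parities with $m\le\min\{n,2^d\}$, an error-free noise scale therefore takes $\widetilde\Theta(\sqrt m)$ bits, far less than $R$. If instead $m\ge n^2$ and $2^d\ge n^2$, it takes $\Omega(n)$ bits, which up to logarithmic factors is enough to recover $R$.

### 3.3 Classes of Bounded Eluder Dimension

The *eluder dimension* $\mathfrak e$ is the greatest length of a sequence of examples such that
$$\mathcal H\supsetneq V(z_1)\supsetneq\dots\supsetneq V(z_1,\dots,z_{\mathfrak e})\ne\emptyset .$$
For $\mathcal H_{q,d}$ it equals $d+1$, since each step lowers the dimension of an affine space by one. Open Problem 1 of [5] concerns upper bounds on memory in terms of this parameter.

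**Theorem 3.6.** *Let $\mathfrak e\ge2$.*

1. *Every class of eluder dimension $\mathfrak e$ has an exact scheme for $V$ with $O(\mathfrak e^2s^{1-1/\mathfrak e}\log(s|\mathcal Z|))$ bits.*
2. *For fixed $\mathfrak e$ and all large $n=m$, there is a class of eluder dimension $\mathfrak e$, with $|\mathcal Z|,|\mathcal H|\le s$, for which $\mathrm{Mem}_0(\mathrm{Test};n,m)=\Omega(s^{(1-1/\mathfrak e)/2})$.*
3. *Among binary classes of eluder dimension $\mathfrak e$, with $n,m\ge2^{\mathfrak e+2}$, the largest value of $\mathrm{Mem}_0(\mathrm{Test};n,m)$ lies between $\Omega(2^{\mathfrak e/2})$ and $O(2^{\mathfrak e}\log s)$.*

*Proof.* Part 1 is proved in Appendix C. For part 2, apply Theorem 3.3 to $\mathcal H_{q,\mathfrak e-1}$, where $q$ is the largest power of two with $4q^{\mathfrak e}\le m$. Taking $q=2$ gives the lower bound in part 3.

For the upper bound in part 3, repeatedly choose an input on which the version space disagrees and give it the majority label. Each step keeps at least half of the hypotheses, so $|\mathcal H|\le2^{\mathfrak e}$ (see also [10]). It then suffices to store one mistake counter per hypothesis, as noted in [5]. ∎

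Bounded eluder dimension thus always gives sublinear memory, but exact schemes cannot in general achieve polylogarithmic memory. For lines $x\mapsto ax+b$ over $\mathbb F_q$ with $n=m=4q^2$, the eluder dimension is two and the exact memory is $\widetilde\Theta(s^{1/4})$. With error $s^{-10}$, $O(\log s)$ bits suffice.

## 4 Unlearning and Statistical Query Algorithms

In this section $\mathcal Y=\{\pm1\}$. The *statistical query (SQ) dimension* of $\mathcal H$ under a distribution $\mu$ is the largest $D$ for which some $h_1,\dots,h_D\in\mathcal H$ satisfy $|\mathbb E_\mu h_ih_j|\le1/D$ for all $i\ne j$. It characterizes weak SQ learning up to polynomial factors [3].

### 4.1 Realizability Testing

**Lemma 4.1.** *A class with SQ dimension $D$ under $\mu$ is $D/2$-hard on the support of $\mu$. Moreover, $\mathrm{Mem}_0(\mathrm{Test};n,m)\ge\frac13\sqrt{D/2}-4$ whenever $n,m\ge8D^2$.*

*Proof.* Let $h$ be uniform among $h_1,\dots,h_D$. Let $P_h$ be the law of $(x,h(x))$ with $x\sim\mu$, and let $Q$ be $\mu$ with uniform labels. Put $\beta(x)=(b(x,1)-b(x,-1))/2$. Then $\mathbb E_{P_h}b-\mathbb E_Qb=\mathbb E_\mu h\beta$. The Gram matrix of the $h_i$ has operator norm at most $2$, so
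$$\sum_i(\mathbb E_\mu h_i\beta)^2\le2\,\mathbb E_\mu\beta^2\le2.$$
This proves hardness. By Carathéodory's theorem, some distribution on at most $\binom D2+1\le D^2$ inputs has the same pairwise correlations as $\mu$. Apply Theorem 2.4 to its support. ∎

### 4.2 Arbitrary Learners

One might hope to avoid this bound by choosing a learner that is easier to unlearn than the version space. Say that a deterministic learner $\mathcal A$, which may output any classifier, has *rate* $n_0\ge1$ under $\mu$ if, for every $h\in\mathcal H$ and $t\ge0$,
$$\Pr_{R\sim P_h^t}\Big[\Pr_{x\sim\mu}[\mathcal A(R)(x)\ne h(x)]\ge\tfrac12\Big]\le2e^{-t/n_0}.$$
Every learner that returns a consistent member of $\mathcal H$ has rate $O(\log 2|\mathcal H|)$. Deletion sets remain arbitrary and may contain mislabelled examples.

**Theorem 4.2.** *Let $\mathcal H$ be closed under negation, with SQ dimension $D$ under $\mu$.*

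1. *Some learner of rate $O(D^2\log 2D)$ has an exact scheme with $O(D\log s)$ bits. With the same confidence, its error is at most $\frac12-\frac1{4(D+1)}$.*
2. *If $\mathcal A$ has rate $n_0$ and $n,m\ge2|\mathcal X|\lceil\sqrt D\rceil$, then $\mathrm{Mem}_0(\mathcal A;n,m)\ge\sqrt D/(4n_0)-6$.*

*Consequently, for a family of such problems with $\log|\mathcal X|\le\mathrm{poly}(d)$, some learner of rate $\mathrm{poly}(d)$ can be exactly unlearned with $\mathrm{poly}(d,\log s)$ bits for all budgets if and only if $D\le\mathrm{poly}(d)$.*

*Proof sketch.* Part 1 is the scheme of [4] applied to the weak learner of [3]. For part 2, the signed measure behind Theorem 2.4 becomes a probability measure when labels are binary. It removes a sample labelled by $h$ and adds a sample labelled by $-h$. A weak learner must give different outputs on these two samples. See Appendix D. ∎

## 5 Discussion and Conclusion

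For version spaces, making a scheme exact costs at most a factor $\widetilde O(\sqrt m)$ in memory, and parities attain this factor. The same cost applies to robust schemes. For parities, full access to $R$ is unnecessary when $m\le n$, but polylogarithmic side information can compute retain sensitivity only if some failure probability is allowed.

Our results concern a single request and the output of the unlearner. They do not require the stored state to be erased, and we make no claim about running time. In particular, the scheme of Theorem 2.2 is non-constructive.

We do not settle two questions about the worst class of a given eluder dimension. The upper and lower bounds of Theorem 3.6 differ by a square. We also do not determine whether constant eluder dimension suffices for polylogarithmic memory when each request may fail with constant probability.

## References

1. K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA, 2012.
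2. A. Blasiak, R. Kleinberg, E. Lubetzky. Index coding via linear programming. arXiv:1004.1379, 2010.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
4. Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
5. Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
6. P. Delsarte. An algebraic approach to the association schemes of coding theory. Philips Research Reports Supplements, 1973.
7. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
8. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning-unlearning schemes. COLT, 2023.
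9. V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. NeurIPS, 2021.
10. S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. COLT, 2024.
11. C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172, 2026.
12. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
13. M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
14. L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.
15. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
16. I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
17. L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
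18. M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
19. A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.

## A Appendix: Sufficiency

We prove Theorem 2.2. All datasets in this appendix have size at most $s$.

**Lemma A.1 (Small differences).** *There is a map $\tau$ from datasets to strings of $\mathrm{Mem}_{\delta_0}(V;s,m)$ bits with the following property. If, for some $h$,*
$$S_{\bar h}\le S'_{\bar h},\qquad|S_{\bar h}|\le m,\qquad1\le|S'_{\bar h}|-|S_{\bar h}|\le k,$$
*then $\tau(S)\ne\tau(S')$.*

*Proof.* Take an optimal scheme with error $\delta_0$ and budgets $(s,m)$. Call $U$ *nearly complete* for $S$ if $|U|\le m$ and, for some $h$, we have $U\le S_{\bar h}$ and $|S_{\bar h}-U|\le k$. There are at most $|\mathcal H|(s+1)^k$ such requests, and all are admissible for these budgets.

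Fix one of them. By Markov's inequality, the probability of drawing a state on which the unlearner errs with probability at least $1/2$ is at most $2\delta_0$. A union bound gives a state on which every nearly complete request is answered correctly with probability greater than $1/2$. Let $\tau(S)$ be such a state.

For $S,S'$ as in the statement, $U=S_{\bar h}$ is nearly complete for both. We have $h\in V(S-U)$ and $h\notin V(S'-U)$, so one state cannot serve both datasets. ∎

A *shift* is a vector $r\in\{0,\dots,2^B-1\}^{\mathcal Z}$. For $0\le i\le B$ it defines the subsample
$$S^{i}(z)=\#\{\,j:\ 1\le j\le S(z),\ j\equiv r_z \pmod{2^i}\,\}.$$
Thus $S^0=S$ and $S^i\le S$, and $S^i(z)$ is nondecreasing in $S(z)$. For $i<B$ put $\xi^i(z)=S^i(z)-2S^{i+1}(z)$. Call $r$ *good* for $S$ if $S^B=0$ and, for all $i<B$ and $h\in\mathcal H$,
$$\Big|\sum_{z\notin F_h}\xi^i(z)\Big|\le\sqrt{\Lambda|S^i_{\bar h}|},\qquad\Big|\sum_{z\in F_h}\xi^i(z)\Big|\le\sqrt{\Lambda|\mathcal X|}.\tag{1}$$

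**Lemma A.2.** *There is a list of $\lfloor s\log_2(|\mathcal Z|+1)\rfloor+1$ shifts that contains a good shift for every dataset.*

*Proof.* Fix $S$ and draw $r$ uniformly. Then $\Pr[S^B\ne0]\le s/2^B\le1/4$.

Condition on all the residues $r_z\bmod2^i$, which determine $S^i$. The copies of $z$ counted by $S^i(z)$ form an arithmetic progression, and the next bit of $r_z$ selects either its odd or its even terms. So $\xi^i(z)$ is zero if $S^i(z)$ is even and is a uniform sign otherwise, independently over $z$.

The two sums in (1) contain at most $|S^i_{\bar h}|$ and $|\mathcal X|$ signs, respectively. By Hoeffding's inequality, each bound fails with probability at most $2e^{-\Lambda/2}$. The total over $i$ and $h$ is at most $4B|\mathcal H|e^{-\Lambda/2}=1/4$.

Hence $r$ is good for $S$ with probability at least $1/2$. There are at most $(|\mathcal Z|+1)^s$ datasets, so a list of independent shifts of the stated length works with positive probability. ∎

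Fix this list and the map $\tau$ in advance. On input $S$, the learner selects the first good shift. It stores the position of that shift in the list, together with $|S^i|$ and $\tau(S^i)$ for $0\le i<B$. This state has the size claimed in Theorem 2.2.

**Lemma A.3.** *Suppose $S$ and $S'$ have the same state, $S_{\bar h}\le S'_{\bar h}$, and $|S_{\bar h}|\le m$. Then $S_{\bar h}=S'_{\bar h}$.*

*Proof.* The two datasets use the same shift, and it is good for both. We show that $S^i_{\bar h}=(S')^i_{\bar h}$ by downward induction on $i$. For $i=B$ both sides are zero.

Assume equality at level $i+1$, and let $c\le m$ be the common size there. Put $a=|S^i_{\bar h}|$ and $a'=|(S')^i_{\bar h}|$. By the first bound in (1), each $t\in\{a,a'\}$ satisfies
$$|t-2c|\le\sqrt{\Lambda t}\le(t+\Lambda)/2 .$$
Therefore $t\le4m+\Lambda$, and
$$a'-a\le2\sqrt{\Lambda(4m+\Lambda)}\le4\sqrt{\Lambda m}+2\Lambda .$$
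We also have
$$a-2c=|S^i|-2|S^{i+1}|-\sum_{z\in F_h}\xi^i(z),$$
and likewise for $S'$. The subsample sizes agree, so the second bound in (1) gives $a'-a\le2\sqrt{\Lambda|\mathcal X|}$. Together these show that $a'-a\le k$.

By monotonicity, $S^i_{\bar h}\le(S')^i_{\bar h}$, and $a\le m$. Since $\tau(S^i)=\tau((S')^i)$, Lemma A.1 forces $a'=a$. This gives equality at level $i$. ∎

*Proof of Theorem 2.2.* Given $U$, the unlearner keeps $h$ if some dataset $\widetilde S$ has the stored state and satisfies $\widetilde S_{\bar h}=U_{\bar h}$.

If $h\in V(S-U)$, then $\widetilde S=S$ is such a dataset. Conversely, any such $\widetilde S$ has $\widetilde S_{\bar h}\le S_{\bar h}$ and $|\widetilde S_{\bar h}|\le m$. Lemma A.3 then gives $U_{\bar h}=S_{\bar h}$, so $h\in V(S-U)$. The scheme is therefore exact.

For the last assertion, a majority vote over $O(\log(1/\delta_0))=O(k\log s)$ independent copies lowers the error of a scheme from $1/3$ to $\delta_0$. ∎

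## B Appendix: Necessity

Take $W,Q,h,P_h$ from Definition 2.3 and let $N=|W|$. For a summable function $\omega$ on $\mathbb Z^W$, write
$$\widehat\omega(\theta)=\sum_v\omega(v)e^{\mathrm i\langle\theta,v\rangle}.$$
Integrals are over $\theta\in[0,2\pi)^W$ with the uniform probability measure.

### B.1 The signed measure

For $\lambda\ge0$, define $\omega_h$ by
$$\widehat\omega_h(\theta)=\exp\Big(\lambda\sum_zQ(z)(e^{\mathrm i\theta_z}-1)\Big)\cdot\exp\Big(-\frac\lambda2\sum_zP_h(z)(e^{\mathrm i\theta_z}-e^{-\mathrm i\theta_z})\Big).\tag{2}$$
The first factor is the transform of a vector of independent $\mathrm{Poisson}(\lambda Q(z))$ counts. The second has modulus one and involves only coordinates in $F_h$.

Expanding the exponentials shows that $\omega_h$ is real and is supported on vectors that are nonnegative outside $F_h$. It also shows that
$$\sum_v|\omega_h(v)|\,t^{\|v\|_1}\le e^{\lambda(t-1)}e^{\lambda t}\qquad\text{for }t\ge1.\tag{3}$$

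The modulus of (2) is
$$g(\theta)=\exp\Big(-\lambda\sum_zQ(z)(1-\cos\theta_z)\Big),$$
which does not depend on $h$. The phase of (2) is $\lambda\sum_z(Q(z)-P_h(z))\sin\theta_z$. Apply Definition 2.3 with $b(z)=\sin\theta_z$ and use $\cos u\ge1-u^2/2$. For $\lambda\le\sqrt D$ and every $\theta$, this gives
$$\mathbb E_h\operatorname{Re}\widehat\omega_h(\theta)\ \ge\ g(\theta)\Big(1-\frac{\lambda^2}{2D}\Big)\ \ge\ \frac{g(\theta)}2.\tag{4}$$

### B.2 Few states force overlap

**Lemma B.1.** *Let $\mathcal B=\{1,\dots,L\}^W$. For $\sigma\in\{0,1\}^\ell$, let $\varphi_\sigma:\mathbb Z^W\to[0,\infty)$ vanish outside $\mathcal B$. Suppose $\frac12\le\sum_\sigma\varphi_\sigma(S)^2\le1$ for every $S\in\mathcal B$, and define*
$$c(v)=L^{-N}\sum_S\sum_\sigma\varphi_\sigma(S)\varphi_\sigma(S+v)\in[0,1].$$
*Then, for $0\le\lambda\le\sqrt D$,*
$$\mathbb E_h\sum_v\omega_h(v)c(v)\ \ge\ 2^{-\ell-2}e^{-\lambda/L}.$$

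*Proof.* Let $\rho=L^{-N}\sum_\sigma|\widehat\varphi_\sigma|^2\ge0$. Orthogonality of characters gives $c(v)=\int\rho(\theta)e^{\mathrm i\langle\theta,v\rangle}$. So for every summable $\omega$,
$$\sum_v\omega(v)c(v)=\int\rho\,\widehat\omega,\qquad\text{and}\qquad\int\rho=c(0)\le1.\tag{5}$$
Taking real parts and using (4), the quantity in the lemma is at least $\frac12\int\rho g$.

Put $u=\sum_\sigma\varphi_\sigma$. Cauchy–Schwarz gives $\rho\ge2^{-\ell}L^{-N}|\widehat u|^2$, and nonnegativity gives $u\ge\mathbf 1_{\mathcal B}/\sqrt2$. The function $g$ is the transform of a probability distribution $\pi$, namely that of the difference of two independent Poisson vectors with means $\lambda Q/2$. Therefore
$$\int|\widehat u|^2g=\sum_{S,v}u(S)u(S+v)\pi(v)\ \ge\ \frac12\int|\widehat{\mathbf 1}_{\mathcal B}|^2g .$$

Finally, $L^{-N}|\widehat{\mathbf 1}_{\mathcal B}|^2$ is a probability density under which each $\cos\theta_z$ has mean $1-1/L$. By Jensen's inequality, the mean of $g$ under this density is at least $e^{-\lambda/L}$. Combining these estimates proves the lemma. ∎

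### B.3 Correctness forbids overlap

*Proof of Theorem 2.4.* Take $L=4$ and $\lambda=\min\{\sqrt D,\ n/6,\ \frac14\ln(1/\delta)\}$. Omit the last term for exact or robust schemes.

For a scheme with error $\delta$, let $p_S$ be the law of the state on $S\in\mathcal B$, and put $\varphi_\sigma(S)=\sqrt{p_S(\sigma)}$. For a robust scheme, use this value when $\sigma$ answers every admissible request on $S$ correctly with probability greater than $1/2$, and use zero otherwise. Lemma B.1 applies in both cases.

Fix $h$. We split $\sum_v\omega_h(v)c(v)$ into three parts.

*Vectors that vanish outside $F_h$.* Restricting $\omega_h$ to these vectors replaces the Poisson factors outside $F_h$ in (2) by the constant $e^{-\lambda(1-Q(F_h))}\le e^{-\lambda/2}$. The remaining factors have modulus at most one. By (5), this part contributes at most $e^{-\lambda/2}$.

*Other vectors with $\|v\|_1\ge n$.* By (3) with $t=e$, these contribute at most $e^{5\lambda-n}\le e^{-\lambda}$.

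*Other vectors with $\|v\|_1<n$.* Let $v$ be such a vector in the support of $\omega_h$, and suppose $S$ and $S'=S+v$ lie in $\mathcal B$. Then $v\ge0$ outside $F_h$, and $v(x,y)>0$ for some $(x,y)$ with $y\ne h(x)$. Put $z_0=(x,h(x))$. Let $U$ be $S\wedge S'$ with one copy of $z_0$ removed, which is possible because every multiplicity on $W$ is at least one.

We have $|U|\le4N\le m$, and both retain sets have size at most $\|v\|_1+1\le n$. So $U$ is admissible for both datasets. The set $S-U$ lies in $F_h$ and is realizable. The set $S'-U$ contains both $z_0$ and $(x,y)$ and is not realizable.

For a robust scheme, it follows that $\varphi_\sigma(S)\varphi_\sigma(S')=0$ for every $\sigma$, so $c(v)=0$.

For a scheme with error $\delta$, let $a(\sigma)$ be the probability of answering "realizable" on $(U,\sigma)$. Then $\sum_\sigma p_{S'}a\le\delta$ and $\sum_\sigma p_S(1-a)\le\delta$. By Cauchy–Schwarz,
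$$\sum_\sigma\sqrt{p_Sp_{S'}}=\sum_\sigma\sqrt{p_Sa\cdot p_{S'}a}+\sum_\sigma\sqrt{p_S(1-a)\cdot p_{S'}(1-a)}\le2\sqrt\delta .$$
Hence $c(v)\le2\sqrt\delta\le2e^{-2\lambda}$. By (3) with $t=1$, this part contributes at most $2e^{-\lambda}$.

The three parts sum to at most $4e^{-\lambda/2}$ for every $h$. Lemma B.1 now gives
$$2^{-\ell-2}e^{-\lambda/4}\le4e^{-\lambda/2},$$
so $\ell\ge\lambda/(4\ln2)-4\ge\lambda/3-4$. ∎

**Remark B.2 (Fixed sizes and known positions).** Suppose some example is consistent with every hypothesis. This can be arranged by adding one input, without changing the eluder dimension. The bound then holds even if $|R|=n$ and $|U|=m$ exactly and requests reveal the positions of the deleted records.

To see this, reserve one of the $n+m$ positions for each of the $4N$ possible copies, and fill unused positions with the neutral example. The datasets $S$ and $S+v$ above agree in at least $m+1$ positions. Delete $m$ of these, including all common non-neutral records except one copy of $z_0$, which is retained.

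## C Appendix: Eluder Dimension

We prove part 1 of Theorem 3.6. The recursion resembles the covering argument used for index coding in [2].

Define the *depth* of $S$ as the greatest length $a$ of a chain
$$\mathcal H\supsetneq V(z_1)\supsetneq\dots\supsetneq V(z_1,\dots,z_a)$$
with all $z_i\in S$. The last set may be empty, so the depth is at most $\mathfrak e+1$. A chain that cannot be extended ends at $V(S)$. Thus any version space, including a single hypothesis $\{h\}=V(F_h)$, can be specified by $O(\mathfrak e)$ examples. A *word* is $O(\log(s|\mathcal Z|))$ bits.

**Lemma C.1.** *Let $2\le a\le\mathfrak e+1$. A dataset $S$ of depth at most $a$ and size $t$, with $1\le t\le s$, has a summary of $O(a\mathfrak e\,t^{1-1/(a-1)})$ words from which $V(S-U)$ can be computed given any $U\le S$.*

*Proof.* Write $R=S-U$. In every case we store $V(S)$.

*Base case $a=2$.* Ignore the examples with $V(z)=\mathcal H$. Give the other examples integer codes in $[|\mathcal Z|]$, with two codes equal exactly when the version spaces are equal. Store the count, sum and sum of squares of the codes in $S$.

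After subtraction, the unlearner can tell whether no code remains, one known code remains, or at least two distinct codes remain. In the first two cases it knows $V(R)$. In the third, two retained examples form a chain of length two in some order. This chain cannot be extended within $S$, so $V(R)=V(S)$.

*Inductive step.* Let $a\ge3$ and $w=\lceil t^{1-1/(a-1)}\rceil$. While some $h\notin V(S)$ is consistent with at least $w$ unassigned examples, make all unassigned examples in $F_h$ a new part. This yields hypotheses $h_1,\dots,h_p$, parts $S_1,\dots,S_p$ with $p\le t/w$, and a remainder $S_0$.

For $j\ge1$, every chain in $S_j$ retains $h_j$, so it can be extended by an example of $S$ on which $h_j$ errs. Hence $S_j$ has depth at most $a-1$. Store the $h_j$, the summaries of these parts, and the summary of Fact 3.1 for $S_0$ with parameter $w$.

The list $h_1,\dots,h_p$ identifies the part of ever deleted example. If at least $w$ examples of $S_0$ remain, then no $h\notin V(S)$ is consistent with them, so $V(R)=V(S)$. Otherwise the unlearner recovers these examples. It then intersects their version space with those of the retained portions of $S_1,\dots,S_p$.

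Since $p\le t^{1/(a-1)}\le w$, this level uses $O(\mathfrak e w)$ words. The recursive cost is controlled by
$$\sum_{j\ge1}|S_j|^{1-1/(a-2)}\le t\,w^{-1/(a-2)}\le t^{1-1/(a-1)},$$
which completes the induction. ∎

Taking $a=\mathfrak e+1$ gives part 1 of Theorem 3.6.

## D Appendix: Arbitrary Learners

*Proof of Theorem 4.2, part 1.* Put $\gamma=1/(D+1)$. Choose a maximal subfamily $\mathcal G\subseteq\mathcal H$ whose pairwise correlations under $\mu$ have absolute value at most $\gamma$. Then $|\mathcal G|\le D$, and every $h\in\mathcal H$ has absolute correlation at least $\gamma$ with some member of $\mathcal G$.

The learner returns the member of $\mathcal G\cup(-\mathcal G)$ with the largest empirical correlation, breaking ties in a fixed order. Its output depends only on the sums $\sum_{(x,y)\in R}y\,h'(x)$ for $h'\in\mathcal G$. These take $O(D\log s)$ bits and are updated exactly by subtraction.

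On $t$ samples, all empirical correlations are within $\gamma/4$ of their means, except with probability $2De^{-t\gamma^2/32}$. In that case the output has correlation at least $\gamma/2$ with $h$, and hence error at most $1/2-\gamma/4$. Finally, $\min\{1,2De^{-t\gamma^2/32}\}\le2e^{-t/n_0}$ for all $t$, for some $n_0=O(D^2\log2D)$. ∎

*Proof of Theorem 4.2, part 2.* Take $Q$, $h$ and $P_h$ as in Lemma 4.1, so that the hardness parameter is $D/2$. Set $\lambda=\sqrt{D/2}$ and $L=\lceil\sqrt D\rceil$. Since $Q=(P_h+P_{-h})/2$, equation (2) becomes
$$\widehat\omega_h(\theta)=\exp\Big(\frac\lambda2\sum_zP_{-h}(z)(e^{\mathrm i\theta_z}-1)+\frac\lambda2\sum_zP_h(z)(e^{-\mathrm i\theta_z}-1)\Big).$$
So $\omega_h$ is the law of $v=R'-R$, where $R$ and $R'$ are independent samples from $P_h$ and $P_{-h}$, each of size $\mathrm{Poisson}(\lambda/2)$. Their supports are disjoint.

Let $\varphi_\sigma(S)=\sqrt{p_S(\sigma)}$ for an exact scheme for $\mathcal A$. If $S$ and $S+v$ lie in $\mathcal B$, the request $U=S\wedge(S+v)$ is admissible for both. It leaves $R$ in the first dataset and $R'$ in the second. Exactness therefore gives $c(v)=0$ whenever $\mathcal A(R)\ne\mathcal A(R')$.

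No classifier has error below $1/2$ against both $h$ and $-h$. So $\mathcal A(R)=\mathcal A(R')$ requires the learner to fail on one of the two samples. Averaging over the Poisson sample sizes, this has probability at most
$$4\exp\Big(-\frac\lambda2\big(1-e^{-1/n_0}\big)\Big)\le4e^{-\lambda/(4n_0)}.$$
Lemma B.1 yields $2^{-\ell-2}e^{-1}\le4e^{-\lambda/(4n_0)}$, and hence $\ell\ge\sqrt D/(4n_0)-6$.

For the final assertion of the theorem, part 1 gives one direction. For the other, apply part 2 with $n=m=2|\mathcal X|\lceil\sqrt D\rceil$. This gives $\sqrt D\le\mathrm{poly}(d,\log D)$, so $D\le\mathrm{poly}(d)$. ∎
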